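\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Err}{\mathrm{Err}}

\title{The Optimal Sketch Size for Deep Hashing-Based Neural Nets}
\author{Claude}
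\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural net can be made smaller by placing a random sketching matrix in front of each weight matrix. For normalized nets with $q$ hidden layers and inputs from a $d$-dimensional subspace, Lin, Song and Yang bound the number of rows needed for uniform relative error $\eta$ by $dq^2\eta^{-2}$, times a factor polylogarithmic in the widths and other parameters. In this paper we determine the optimal number of rows at constant success probability. First, we show that $O(d\eta^{-2})$ rows suffice at the input and $O(\eta^{-2}\min\{q,\log(1/\eta)\})$ rows suffice in every later layer. The latter quantity stays bounded as the depth, the widths and the input dimension grow. Next, we prove that no oblivious linear sketch improves either bound by more than a constant factor. We also sharpen the guarantee for the sparse embeddings of the earlier work, where the factor $dq^2$ in the later layers becomes $q\min\{q,\log(1/\eta)\}$.
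\end{abstract}

\section{Introduction}

Trained neural networks are often too large for the devices on which they have to run. Hashing and sketching are attractive remedies because they are \emph{oblivious}. The compressed architecture is drawn before the weights are known, so it can be trained directly \citep{cwtwc15,knj17}. The basic theoretical question is how small this architecture can be if it must still represent the original network on every input.

\citet{lsy19} posed this question for networks with $q$ hidden layers in which each neuron has a weight vector of norm at most $B$ and an $L$-Lipschitz activation divided by the square root of the layer width. The inputs have norm at most $A$ and lie in a $d$-dimensional subspace. The output is then at most $R=AL^qB^{q+1}$ in absolute value, and we write the target error as $\epsilon=\eta R$. Their Theorem 3.6 replaces each product $W_j^\top y$ by $W_j^\top S_j^\top S_jy$, where $S_j$ is a sparse subspace embedding with
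\begin{equation}\label{eq:old}
O\big(d\,q^2\,\eta^{-2}\poly\log(nqLBA/(\epsilon\delta))\big)
\end{equation}
rows and $n$ is the largest width. It guarantees error $\epsilon$ on all inputs with probability $1-\delta$.

The factor $d$ in \eqref{eq:old} comes from carrying a net of the input space through all layers, and the factor $q^2$ comes from adding up the errors of the layers. We show that both losses can be avoided. Throughout the paper,
\[
\Lambda=\min\{q,\log(1/\eta)\}.
\]
Our contributions are described below and compared with earlier bounds in Table~\ref{tab:compare}.

\paragraph{Approximation Power.}
We apply a single \textsc{CountSketch} to the input. In each hidden layer we use a sketch in which a hash function selects $s$ neurons. For the networks of \citet{lsy19} this scheme is oblivious, and it attains uniform error $\eta R$ with $O(d\eta^{-2})$ rows at the input and $s=O(\Lambda\eta^{-2})$ rows elsewhere (Theorem~\ref{thm:main}). If the input is left unsketched, no low-dimensional structure is needed. In particular, every network with bounded Frobenius norms has a reweighted subnetwork of width $O(\eta^{-2}\log(1/\eta))$ that approximates it on the whole input ball, whatever its depth.

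\paragraph{Sparse Embeddings.}
For the type of sketch used by \citet{lsy19}, we reduce \eqref{eq:old} to $O(q\,p\,(\Lambda+p)\,\eta^{-2})$ in every layer after the first, where $p=2+\log(1/\delta)$ (Theorem~\ref{thm:sparse}). At constant success probability, one nonzero entry per column is enough.

\paragraph{Lower Bound.}
For wide networks, every oblivious linear sketch needs $\Omega(\Lambda\eta^{-2})$ rows in some layer after the first, and $\Omega(d\eta^{-2})$ rows at the input when $d\ge2$ (Theorem~\ref{thm:lower}). So the logarithm in $\Lambda$ is necessary, as is the factor $R^2$ in $\eta^{-2}=R^2/\epsilon^2$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Result & Sketch & Error & Input layer & Later layers\\
\hline
\citet{lsy19} & sparse embedding & uniform & $dq^2\poly\log$ & $dq^2\poly\log$\\
\citet{chen24} & neuron sampling & $L_2$ & not sketched & $q^2$\\
Theorem~\ref{thm:sparse} & sparse embedding & uniform & $d$ & $q\Lambda$\\
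Theorem~\ref{thm:main} & \textsc{CountSketch}, then sampling & uniform & $d$ & $\Lambda$\\
Theorem~\ref{thm:lower} & any oblivious linear sketch & uniform & $\Omega(d)$ & $\Omega(\Lambda)$\\
\hline
\end{tabular}
\caption{Number of rows in units of $\eta^{-2}$, at constant success probability.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Subspace Embedding.}
The sparse matrices we use are due to \citet{kn14}. They were analyzed as subspace embeddings by \citet{nn13} and \citet{c16}, and a preprint of \citet{h26} obtains the conjectured optimal parameters. Such results affect only the logarithmic factors in \eqref{eq:old}, because an oblivious subspace embedding of distortion $\eta/q$ needs order $dq^2\eta^{-2}$ rows \citep{nn14}. Our upper and lower bounds for the input layer use standard arguments from this area. The new work concerns the later layers.

\paragraph{Sampling Neurons.}
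Approximating a shallow network by a random subset of its neurons is Maurey's method \citep{b93}. \citet{bk18} sample paths in deep ReLU networks. Closest to our construction is that of \citet{chen24}, who samples the neurons of each layer independently and obtains squared $L_2$ error $q^2R^2/s$ in our notation. Theorem~\ref{thm:main} improves this to $O(R^2\min\{q,\log s\}/s)$ in the supremum norm. \citet{mobzf20} prune layer by layer with data-independent coresets. \citet{rjl26} note that sampling bounds for a fixed input do not yield uniform guarantees, and use the weak regularity lemma instead. \citet{wwz26} prove width-independent compression under analyticity assumptions on the activation.

\paragraph{Compression and Generalization.}
Randomized compression underlies the generalization bounds of \citet{agnz18} and \citet{dg19}. \citet{grs18} obtain depth-independent bounds by observing that a deep norm-bounded network either loses its signal or has a layer of nearly rank one. Lemmas~\ref{lem:bisect} and~\ref{lem:ridge} build on that idea. A recent preprint \citep{anon26} bounds sample complexity using a cover by randomized compressed networks whose widths do not grow with the depth, so depth-independent compression has a precedent. To our knowledge, it was not known for an oblivious sketch or with one draw that is accurate at every point of the input ball, and no matching lower bound was known.

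\paragraph{Other Related Works.}
We control maxima of martingales through smooth $\ell_r$ norms, following Nemirovski (see \citealp{dgvw10}) and \citet{p94}. The lower bound composes tent maps and counts linear pieces, as in \citet{t16}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|Z\|_{L_p}=(\E|Z|^p)^{1/p}$ for a random variable $Z$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. For a real function $g$ on a set, $\osc g=\sup g-\inf g$ and $\|g\|_\infty=\sup|g|$. Note that $\osc$ is a seminorm.

\begin{definition}[Normalized network]\label{def:net}
For each $j\in[q]$, let $\pi_j$ be a probability vector on $[n_{j+1}]$ with positive entries. A \emph{$\pi$-normalized network} consists of matrices $W_j\in\R^{n_j\times n_{j+1}}$ whose columns satisfy $\|w_{j,i}\|_2\le B$, a vector $v\in\R^{n_{q+1}}$ with $\|v\|_2\le B$, and $L\sqrt{\pi_{j,i}}$-Lipschitz activations $\phi_{j,i}:\R\to\R$ with $\phi_{j,i}(0)=0$. We call it \emph{normalized} when every $\pi_j$ is uniform.
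\end{definition}

Normalized networks are the class studied by \citet{lsy19}. The condition $\phi_{j,i}(0)=0$ is implicit there: their proofs bound the value of an activation by its Lipschitz constant times the size of its argument.

\begin{definition}[Sketched network]\label{def:err}
Let $U\in\R^{n_1\times d}$ have orthonormal columns, and let $\cX=\{x\in\mathrm{colspan}(U):\|x\|_2\le A\}$. Given matrices $S_j$ with $n_j$ columns for $j\in[q+1]$, set $f^{(0)}(x)=\wt f^{(0)}(x)=x$ and
\[
f^{(j)}=\phi_j\big(W_j^\top f^{(j-1)}\big),\qquad
\wt f^{(j)}=\phi_j\big(W_j^\top S_j^\top S_j\wt f^{(j-1)}\big),\qquad j\in[q].
\]
The uniform error is
\[
\Err=\sup_{x\in\cX}\big|\langle v,f^{(q)}(x)\rangle-\langle v,S_{q+1}^\top S_{q+1}\wt f^{(q)}(x)\rangle\big|.
\]
\end{definition}

\section{The Approximation Power of Sketched Deep Networks}

Section~\ref{sec:sketches} defines the two sketches that we use. Section~\ref{sec:partI} states the main theorem, and Section~\ref{sec:partII} treats the case in which every layer uses a sparse embedding. Hash functions are fully random, and the sketches of different layers are independent.

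\subsection{Sketching Matrices}\label{sec:sketches}

\begin{definition}[\textsc{SparseEmbedding}]
A \textsc{CountSketch} matrix has independent columns, each a uniformly random standard basis vector with a uniformly random sign. A \textsc{SparseEmbedding} matrix with $s$ rows and sparsity $t$, where $t$ divides $s$, is a vertical stack of $t$ independent \textsc{CountSketch} matrices with $s/t$ rows each, multiplied by $t^{-1/2}$.
\end{definition}

\begin{lemma}[\citealp{kn14}]\label{lem:kn}
Let $S$ be a \textsc{SparseEmbedding} matrix and let $\tau_p=\sup\|\langle u,(S^\top S-I)w\rangle\|_{L_p}$, with the supremum over unit vectors $u,w$. Then $\E S^\top S=I$, $\tau_2\le\sqrt{2/s}$, and $\tau_p\lesssim\sqrt{p/s}+p/t$ for all $p\ge2$.
\end{lemma}

A short proof is included in Appendix~\ref{app:tools}. In the second sketch, the hash function maps buckets to neurons.

\begin{definition}[\textsc{Sampling}]
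Let $\pi$ be a probability vector on $[n]$, and let $h:[s]\to[n]$ have independent values with law $\pi$. The \textsc{Sampling} matrix $S\in\R^{s\times n}$ has entries $S_{r,h(r)}=(s\pi_{h(r)})^{-1/2}$ and zeros elsewhere.
\end{definition}

\subsection{Multiple Hidden Layers - Part I}\label{sec:partI}

The following is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix a $\pi$-normalized network and a matrix $U$. Let $S_1$ be a \textsc{CountSketch} matrix with $s_1\ge d$ rows. For each $j\in[q]$, let $S_{j+1}$ be a \textsc{Sampling} matrix for $\pi_j$ with $s\ge2$ rows. Then
\[
\E[\Err^2]\ \lesssim\ R^2\left(\frac{d}{s_1}+\frac{\min\{q,\log s\}}{s}\right).
\]
If $S_1=I$ instead, the bound holds without the term $d/s_1$, for every $d\le n_1$.

In particular, let $\eta\in(0,1/2]$, $s_1\ge Cd\eta^{-2}$ and $s\ge C\Lambda\eta^{-2}$. Then $\Err\le\eta R$ with probability at least $0.9$.
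\end{theorem}

For normalized networks the sampling is uniform, so the sketches depend on neither the network nor $U$. Neurons that are not sampled can be deleted. The sketched network therefore has at most $ss_1+(q-1)s^2+s$ weights, regardless of the original widths.

The proof rests on two ideas. The first is that sampling creates noise only when the neurons of a layer disagree, and in that case averaging them shrinks the range of the signal. We bound the squared supremum of the noise by $O(1/s)$ times the loss in squared range. These losses telescope, so the squared noise of all layers together is $O(R^2/s)$. The second idea is that a layer either contracts distances or is nearly one-dimensional. Hence, after $m$ layers, the image of $\cX$ is covered by $2^m$ sets whose diameters are exponentially small in $m$, for any $d$. A martingale bound over $2^m$ points then costs a factor $m$, and $m=O(\log s)$ suffices.

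\begin{corollary}[Frobenius-bounded networks]
Let $\eta\in(0,1/2]$. Suppose that $\|W_j\|_F\le B$ for all $j$, that $\|v\|_2\le B$, and that all activations are $L$-Lipschitz and vanish at $0$. Then one can keep $O(\Lambda\eta^{-2})$ neurons in each hidden layer and rescale their outgoing weights, so that the output changes by at most $\eta R$ for all $x\in\R^{n_1}$ with $\|x\|_2\le A$.
\end{corollary}

\begin{proof}
Going through the layers in order, delete the neurons with $w_{j,i}=0$. If a layer becomes empty, the network is zero. Otherwise set $\pi_{j,i}=\|w_{j,i}\|_2^2/\|W_j\|_F^2$. Replace $w_{j,i}$ by $w_{j,i}/\sqrt{\pi_{j,i}}$ and $\phi_{j,i}(z)$ by $\phi_{j,i}(\sqrt{\pi_{j,i}}\,z)$. Every neuron computes the same function as before, and the network is now $\pi$-normalized. Apply Theorem~\ref{thm:main} with $S_1=U=I$.
\end{proof}

\begin{remark}
Among $O(\log(1/\delta))$ independent sketched networks, a majority have $\Err\le\eta R$ with probability $1-\delta$. Their pointwise median is then accurate on all of $\cX$.
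\end{remark}

\subsection{Multiple Hidden Layers - Part II}\label{sec:partII}

We now use sparse embeddings in all layers, as \citet{lsy19} do. This gives a single network with polylogarithmic dependence on $1/\delta$. The proof is in Appendix~\ref{app:sparse}.

\begin{theorem}\label{thm:sparse}
Fix a $\pi$-normalized network, a matrix $U$, and $\eta,\delta\in(0,1/2]$. Let $S_2,\dots,S_{q+1}$ be \textsc{SparseEmbedding} matrices with $s$ rows and sparsity $t$.
\begin{enumerate}
\item[(I)] Let $S_1$ be a \textsc{SparseEmbedding} matrix with $s_1\ge Cd\eta^{-2}$ rows, and let $s\ge Cq\Lambda\eta^{-2}$. Then $\Err\le\eta R$ with probability at least $0.9$, for any choice of sparsities.
\item[(II)] Let $S_1$ be a random matrix that, on any fixed subspace of dimension at most $d+1$, preserves all squared norms up to a factor $1\pm\eta/2$ with probability at least $1-\delta/(2n_2)$. Let $p=2+\log(1/\delta)$ and
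\[
s\ge C\,q\,p\,(\Lambda+p)\,\eta^{-2},\qquad t\ge C\,p\sqrt{q(\Lambda+p)}\,\eta^{-1}.
\]
Then $\Err\le\eta R$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

In part (II), $S_1$ may be a sparse embedding with $O(d\eta^{-2}\log(dn_2/\delta))$ rows \citep{c16}, or with $O((d+\log(n_2/\delta))\eta^{-2})$ rows \citep{h26}. Thus \eqref{eq:old} is improved in every layer.

\begin{remark}
Sparse embeddings do not satisfy the depth-independent moment bound of Theorem~\ref{thm:main}. Let $A=B=L=1$, let all widths be $n\ge2$, and put $u=n^{-1/2}(1,\dots,1)$. Take $w_{j,i}=v=u$ and $\phi_{j,i}(z)=z/\sqrt n$. At $x=u$ the true output is $1$ and the sketched output is $\prod_j\|S_ju\|_2^2$. The factors are independent with mean $1$, and those with $j\ge2$ have variance $2(1-1/n)/s$. Hence $\E[\Err^2]\ge q/s$.
\end{remark}

\section{Lower Bound}

In this section all widths $n_1,\dots,n_{q+1}$ equal $n$. An \emph{oblivious linear sketch} is a random tuple $(M_1,\dots,M_{q+1})$ of $n\times n$ matrices whose law does not depend on the network or on $U$. The matrix $M_j$ takes the place of $S_j^\top S_j$ in Definition~\ref{def:err}. The matrices may be dependent, and they need not be symmetric or unbiased.

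\begin{theorem}\label{thm:lower}
Let $0<\eta\le10^{-4}$, $1\le d\le n$ and $s,s_1\ge1$. Suppose that an oblivious linear sketch satisfies $\Pr[\Err\le\eta R]\ge1/2$ for every normalized network and every $U\in\R^{n\times d}$.
\begin{enumerate}
\item[(I)] If $\rank(M_j)\le s$ for all $j\ge2$, then $s\ge c\min\{n,\Lambda\eta^{-2}\}$.
\item[(II)] If $\rank(M_1)\le s_1$ and $d\ge2$, then $s_1\ge c\min\{n,d\eta^{-2}\}$.
\end{enumerate}
\end{theorem}

The term $n$ cannot be removed, since the identity matrix makes no error. For part (I), we build $m$ layers, with $m$ of order $\Lambda$, in each of which the sketch typically makes a relative error of order $1/\sqrt{ms}$. The activations fold the input interval, so that for some input all these errors have the same sign. The details are in Appendix~\ref{app:lower}.

\section{Conclusion}

We have shown that, at constant success probability, oblivious sketching of wide normalized networks requires $\Theta(d\eta^{-2})$ rows at the input (for $d\ge2$) and $\Theta(\eta^{-2}\min\{q,\log(1/\eta)\})$ rows in the later layers. We have not determined the optimal dependence on $\delta$, or whether hash functions of limited independence suffice. The lower bound uses activations that vary between neurons and layers, as the class permits, and it is open whether the logarithm is needed for ReLU alone. The separate recovery guarantee of \citet{lsy19} for HashedNets is not addressed here.

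\appendix
\section*{Appendix}

\section{Notation and Tools}\label{app:tools}

\subsection{Notation}

Divide $W_j$ and $v$ by $B$, divide $x$ by $A$, and replace $\phi_{j,i}(z)$ by $\phi_{j,i}(AL^{j-1}B^jz)/(AL^jB^j)$. This divides both the true and the sketched output by $R$. We therefore assume $A=B=L=R=1$ in all proofs.

We regard the output as layer $q+1$, with one neuron, $w_{q+1,1}=v$, $\pi_{q+1,1}=1$ and the identity activation. Put $V_j=\mathrm{diag}(\sqrt{\pi_j})W_j^\top$, $\Phi_{j,i}(z)=\phi_{j,i}(z/\sqrt{\pi_{j,i}})$ and $E_j=S_j^\top S_j-I$. Then for $j\in[q+1]$,
\begin{equation}\label{eq:frob}
f^{(j)}=\Phi_j(V_jf^{(j-1)}),\qquad \wt f^{(j)}=\Phi_j\big(V_j(I+E_j)\wt f^{(j-1)}\big),\qquad \|V_j\|_F\le1,
\end{equation}
where each $\Phi_{j,i}$ is $1$-Lipschitz and vanishes at $0$. In particular, every true layer is a $1$-Lipschitz map.

Let $\cF_j$ be the $\sigma$-field generated by $S_1,\dots,S_j$. The sketches of Section~\ref{sec:sketches} take finitely many values, so no measurability questions arise.

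\subsection{Probabilistic tools}

\begin{fact}[\citealp{lt91,v18}]\label{fac:std}
Let $g_r$ be independent standard Gaussians and let $\sigma_r$ be independent uniform signs.
\begin{enumerate}
\item[(a)] (Symmetrization.) For any seminorm and independent random vectors $Y_r$, independent of $(g_r)$, we have $\E\|\sum_r(Y_r-\E Y_r)\|^2\lesssim\E\|\sum_rg_rY_r\|^2$.
\item[(b)] (Moment equivalence.) For any seminorm and fixed vectors $y_r$, we have $\E\|\sum_rg_ry_r\|^2\lesssim(\E\|\sum_rg_ry_r\|)^2$.
\item[(c)] (Sudakov--Fernique.) If centered Gaussian processes $G,G'$ satisfy $\E(G_y-G_{y'})^2\le\E(G'_y-G'_{y'})^2$ for all $y,y'$, then $\E\sup G\le\E\sup G'$.
\item[(d)] (Contraction.) If $\varphi_r:\R\to\R$ are $1$-Lipschitz with $\varphi_r(0)=0$, the set $T$ is bounded, and $p\ge1$, then $\E\sup_{y\in T}|\sum_r\sigma_r\varphi_r(y_r)|^p\le2^p\E\sup_{y\in T}|\sum_r\sigma_ry_r|^p$.
\end{enumerate}
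\end{fact}

For a tuple $a=(a_1,\dots,a_N)$ of Euclidean vectors, let $|a|_r=(\sum_i\|a_i\|_2^r)^{1/r}$. If $N\le2^r$, then
\[
\max_i\|a_i\|_2\le|a|_r\le2\max_i\|a_i\|_2.
\]
The next fact is the usual uniform smoothness inequality.

\begin{fact}\label{fac:smooth}
Let $p,r\ge2$, and let $a,b$ be random tuples that take finitely many values and satisfy $\E[b\mid a]=0$. Then
\[
\big\||a+b|_r\big\|_{L_p}^2\le\big\||a|_r\big\|_{L_p}^2+(p+r)\big\||b|_r\big\|_{L_p}^2.
\]
\end{fact}

\begin{proof}
Append a small constant coordinate to each $a_i$ and a zero coordinate to each $b_i$. This makes all functions below smooth, and the constant is sent to zero at the end.

Call a norm $\kappa$-smooth if $\varphi(\lambda)=\|a+\lambda b\|^2$ satisfies $\varphi''\le2\kappa\|b\|^2$. The Euclidean norm is $1$-smooth. Consider an $\ell_p$ sum of $\kappa$-smooth norms with weights $\mu_i$. Since $(\varphi_i')^2\le4\varphi_i\|b_i\|^2$, we have
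\[
(\varphi_i^{p/2})''\le p(\kappa+p-2)\varphi_i^{p/2-1}\|b_i\|^2.
\]
With $H=\sum_i\mu_i\varphi_i^{p/2}$, concavity of $z\mapsto z^{2/p}$ and H\"older's inequality give
\[
(H^{2/p})''\le\tfrac2pH^{2/p-1}H''\le2(\kappa+p-2)\Big(\sum_i\mu_i\|b_i\|^p\Big)^{2/p}.
\]
So the sum is $(\kappa+p-2)$-smooth. Applying this twice shows that $\||\cdot|_r\|_{L_p}$ is $(p+r-3)$-smooth. For this norm, $\varphi'(0)$ has the form $\E\langle J(a),b\rangle$ for a function $J$, and hence vanishes. Taylor's formula finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kn}]
The variable $\langle u,(S^\top S-I)w\rangle$ is the average of $t$ independent copies of the centered variable $Y=\sum_{a\ne b}\sigma_a\sigma_b\mathbf 1_{h(a)=h(b)}u_aw_b$, where $h$ hashes into $s/t$ buckets. Given $h$, the variance of $Y$ is at most $H^2=2\sum_{a\ne b}\mathbf 1_{h(a)=h(b)}u_a^2w_b^2$. We have $H^2\le2$ and $\E H^2\le2t/s$, which gives the bound on $\tau_2$.

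By Bonami's inequality, the $L_k$ norm of a quadratic polynomial in uniform signs is at most $k-1$ times its $L_2$ norm. So $\E|Y|^k\le(k-1)^k\E H^k\le C^kk!\,t/s$ for all integers $k\ge2$. Bernstein's inequality bounds the tail of the average at $z$ by $2\exp(-c\min\{sz^2,tz\})$. Integrating gives the bound on $\tau_p$.
\end{proof}

\subsection{Bisection}

\begin{lemma}\label{lem:bisect}
Let $\|V\|_F\le1$ and let $T$ be a bounded set. Then $T$ has a partition into at most two sets $T'$ with $\sum_{T'}\diam(VT')^2\le\frac34\diam(T)^2$.
\end{lemma}

\begin{proof}
Let $D=\diam(T)$, let $\sigma_1\ge\sigma_2$ be the two largest singular values of $V$ (with $\sigma_2=0$ if there is only one), and let $u$ be a top right singular vector. If $\sigma_1^2\le3/4$, keep $T$ whole.

Otherwise cut $T$ at the midpoint of the range of $\langle u,\cdot\rangle$. If $y$ is a difference of two points in the same part, then $|\langle u,y\rangle|\le D/2$. Since $\sigma_2^2\le1-\sigma_1^2$,
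\[
\|Vy\|_2^2\le\sigma_2^2\|y\|_2^2+(\sigma_1^2-\sigma_2^2)\langle u,y\rangle^2\le\frac{\sigma_1^2+3\sigma_2^2}{4}D^2\le\frac{3-2\sigma_1^2}{4}D^2\le\frac38D^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{One hidden layer}

We first bound the sampling error of one neuron by the amount of range that it loses.

\begin{lemma}\label{lem:ridge}
Let $T$ be a compact subset of a Euclidean space with $\diam(T)\le D$. Let $X(y)=\psi(\langle\theta,y\rangle)$ be a random function on $T$, where the pair $(\psi,\theta)$ takes finitely many values and $\psi$ is $1$-Lipschitz. Let $\bar X$ be the average of $s\ge2$ independent copies of $X$. Then
\[
\E\big[\osc(\bar X-\E X)^2\big]\lesssim\frac{\Delta}{s},\qquad\text{where}\quad\Delta=D^2\E\|\theta\|_2^2-\E\big[(\osc\bar X)^2\big].
\]
\end{lemma}

\begin{proof}
A bar will always denote the average over the $s$ copies.

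\emph{Step 1: a linear part and a monotone part.}
Put $\ell=D\|\theta\|_2$ and $o=\osc X\le\ell$. Let $J$ be the smallest interval containing $\{\langle\theta,y\rangle:y\in T\}$. Its length is at most $\ell$.

Replacing $(\psi(z),\theta)$ by $(\psi(-z),-\theta)$ does not change $X$ or $\|\theta\|_2$. So we may assume that $\psi$ attains its minimum and maximum on $J$ at points $a$ and $b$ with $a\le b$. Then $b-a\ge\psi(b)-\psi(a)\ge o$.

The function $\chi(z)=z-\psi(z)$ is nondecreasing and $2$-Lipschitz. It increases by at most $b-a-o$ on $[a,b]$, and by at most $2(\ell-(b-a))$ on the rest of $J$. Let $\kappa$ be its total increase on $J$. We obtain
\begin{equation}\label{eq:split}
X(y)=\langle\theta,y\rangle-\chi(\langle\theta,y\rangle),\qquad0\le\kappa\le2\ell-(b-a)-o\le2(\ell-o).
\end{equation}

\emph{Step 2: both parts are controlled by $\Delta$.}
Let $\mu=\E\theta$ and $\beta=\theta-\mu$. Since $\osc\bar X\le\bar o\le\bar\ell$, Eq.~\eqref{eq:split} gives
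\[
\bar\ell\bar\kappa\le2\bar\ell(\bar\ell-\osc\bar X)\le2\big(\bar\ell^2-(\osc\bar X)^2\big).
\]
As $\E\bar\ell^2\le\E\ell^2$, it follows that $\E[\bar\ell\bar\kappa]\le2\Delta$. Keeping only the products of distinct copies gives $\E[\bar\ell\bar\kappa]\ge\frac12\E\ell\,\E\kappa$. Also $\E\ell\ge D\|\mu\|_2$. Hence
\begin{equation}\label{eq:kappa}
D\|\mu\|_2\E\kappa\le4\Delta.
\end{equation}

Next, \eqref{eq:split} gives $\osc\bar X\le D\|\bar\theta\|_2+\bar\kappa$. Both $\osc\bar X$ and $D\|\bar\theta\|_2$ are at most $\bar\ell$, so
\[
(\osc\bar X)^2-D^2\|\bar\theta\|_2^2\le2\bar\ell\bar\kappa.
\]
Taking expectations yields $D^2(\E\|\theta\|_2^2-\E\|\bar\theta\|_2^2)\le5\Delta$. The left side equals $(1-1/s)D^2\E\|\beta\|_2^2$. Therefore
\begin{equation}\label{eq:beta}
D^2\E\|\beta\|_2^2\le10\Delta.
\end{equation}

\emph{Step 3: comparison with Brownian motion.}
Let $Y(y)=X(y)-\langle\mu,y\rangle=\langle\beta,y\rangle-\chi(\langle\theta,y\rangle)$, so that $\bar Y-\E Y=\bar X-\E X$. For $y,y'\in T$ and $u=y-y'$,
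\[
|Y(y)-Y(y')|\le|\langle\beta,u\rangle|+\min\big\{\kappa,\,2|\langle\mu,u\rangle|+2|\langle\beta,u\rangle|\big\}\le3|\langle\beta,u\rangle|+\sqrt{2\kappa|\langle\mu,u\rangle|}.
\]
Thus $|Y(y)-Y(y')|^2\le18\langle\beta,u\rangle^2+4\kappa|\langle\mu,u\rangle|$.

Condition on the $s$ copies. The increments of $G_y=\sum_rg_rY_r(y)$ are dominated in $L_2$ by those of
\[
G'_y=\sqrt{18}\sum_rg_r\langle\beta_r,y\rangle+2\Big(\sum_r\kappa_r\Big)^{1/2}\mathsf B(\langle\mu,y\rangle),
\]
where $\mathsf B$ is an independent two-sided Brownian motion. The argument of $\mathsf B$ lies in an interval of length at most $D\|\mu\|_2$. Since $\E\osc G=2\E\sup G$, Fact~\ref{fac:std}(b) and (c) give
\[
\E_g\big[(\osc G)^2\big]\lesssim(\E\sup G')^2\lesssim D^2\sum_r\|\beta_r\|_2^2+D\|\mu\|_2\sum_r\kappa_r.
\]
By Fact~\ref{fac:std}(a), \eqref{eq:kappa} and \eqref{eq:beta},
\[
\E\big[\osc(\bar X-\E X)^2\big]\lesssim\frac1s\big(D^2\E\|\beta\|_2^2+D\|\mu\|_2\E\kappa\big)\le\frac{14\Delta}{s}.\qedhere
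\]
\end{proof}

\subsection{Multiple hidden layers}

For $j\in[q+1]$, consider the pre-activations
\[
z_i^{(j)}=\langle w_{j,i},f^{(j-1)}\rangle,\qquad\wt z_i^{(j)}=\langle w_{j,i},S_j^\top S_j\wt f^{(j-1)}\rangle.
\]
These are functions on $\cX$ that vanish at $0$, and $\wt z^{(j)}$ is $\cF_j$-measurable.

For $j\in[q]$, let $h_j$ be the hash function of $S_{j+1}$. Put $\psi_{j,i}=\phi_{j,i}/\sqrt{\pi_{j,i}}$, which is $1$-Lipschitz, and $K_j(k,i)=(w_{j+1,k})_i/\sqrt{\pi_{j,i}}$. Then
\begin{equation}\label{eq:K}
\sum_i\pi_{j,i}K_j(k,i)^2\le1\quad\text{for every }k,
\end{equation}
and
\begin{equation}\label{eq:rec}
z_k^{(j+1)}=\sum_i\pi_{j,i}K_j(k,i)\psi_{j,i}\big(z_i^{(j)}\big),\qquad
\wt z_k^{(j+1)}=\frac1s\sum_{r=1}^sK_j(k,h_j(r))\,\psi_{j,h_j(r)}\big(\wt z^{(j)}_{h_j(r)}\big).
\end{equation}
The noise added at neuron $k$ of layer $j+1$ is $\xi_k^{(j+1)}=\wt z_k^{(j+1)}-\E[\wt z_k^{(j+1)}\mid\cF_j]$. We measure it by
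\[
\nu_{j+1}^2=\sum_k\pi_{j+1,k}\E\|\xi_k^{(j+1)}\|_\infty^2.
\]
Let $\gamma^2=2d/s_1\le2$, or $\gamma=0$ if $S_1=I$. Applying Lemma~\ref{lem:kn} to each column of $U$ gives
\begin{equation}\label{eq:first}
\E\|U^\top E_1w_{1,i}\|_2^2\le\gamma^2,\qquad\E\|U^\top S_1^\top S_1w_{1,i}\|_2^2\le1+\gamma^2\le3.
\end{equation}

Call a family of nonnegative random variables $\rho_{j,i}$ \emph{dominated} if $\rho_{j,i}$ is $\cF_j$-measurable and
\[
\rho_{j+1,k}\le\frac1s\sum_r|K_j(k,h_j(r))|\,\rho_{j,h_j(r)}.
\]
For such a family put $a_j(\rho)=\max_i\E\rho_{j,i}^2$ and $b_j(\rho)=\sum_i\pi_{j,i}\E\rho_{j,i}^2$.

\begin{claim}\label{cla:dom}
For a dominated family and $j\in[q]$, we have $a_{j+1}(\rho)\le(1-\frac1s)b_j(\rho)+\frac1sa_j(\rho)\le a_j(\rho)$.
\end{claim}

\begin{proof}
Given $\cF_j$, the $s$ summands are independent and identically distributed. Therefore
\[
\E[\rho_{j+1,k}^2\mid\cF_j]\le\Big(1-\frac1s\Big)\Big(\sum_i\pi_{j,i}|K_j(k,i)|\rho_{j,i}\Big)^2+\frac1s\sum_i\pi_{j,i}K_j(k,i)^2\rho_{j,i}^2.
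\]
Apply Cauchy--Schwarz to the first sum, take expectations, and use \eqref{eq:K} in both terms.
\end{proof}

By \eqref{eq:rec}, the family $o_{j,i}=\osc\wt z_i^{(j)}$ is dominated. Write $a_j=a_j(o)$ and $b_j=b_j(o)$, and set $a_0=12$. By \eqref{eq:first} and Claim~\ref{cla:dom},
\[
12=a_0\ge a_1\ge\dots\ge a_{q+1}\ge0.
\]

\begin{lemma}[Total noise]\label{lem:total}
$\sum_{j=1}^q\nu_{j+1}^2\lesssim1/s$.
\end{lemma}

\begin{proof}
Fix $j\in[q]$. We first write $\wt z_i^{(j)}(x)=\langle\theta_i,y(x)\rangle$ with $\diam y(\cX)\le D$, where $\theta_i$, $y$ and $D$ are $\cF_j$-measurable and
\begin{equation}\label{eq:thetaD}
\E\big[D^2\|\theta_i\|_2^2\big]\le a_{j-1}\quad\text{for every }i.
\end{equation}
For $j=1$, take $y(x)=U^\top x$, $\theta_i=U^\top S_1^\top S_1w_{1,i}$ and $D=2$, and use \eqref{eq:first}. For $j\ge2$, write $h=h_{j-1}$ and take
\[
y=\frac1{\sqrt s}\Big(\psi_{j-1,h(r)}\big(\wt z^{(j-1)}_{h(r)}\big)\Big)_{r\in[s]},\qquad
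\theta_i=\frac1{\sqrt s}\big(K_{j-1}(i,h(r))\big)_{r\in[s]},\qquad
D^2=\frac1s\sum_ro_{j-1,h(r)}^2.
\]
Since $h$ is independent of $\cF_{j-1}$, we have $\E[D^2\mid h]\le a_{j-1}$. The vector $\theta_i$ depends only on $h$, and $\E\|\theta_i\|_2^2\le1$ by \eqref{eq:K}. This proves \eqref{eq:thetaD}.

Now fix $k$ and condition on $\cF_j$. With $K=K_j(k,i)$, the function $K\psi_{j,i}(\langle\theta_i,y\rangle)$ equals $\psi(\langle K\theta_i,y\rangle)$ for the $1$-Lipschitz function $\psi(z)=K\psi_{j,i}(z/K)$. When $K=0$ we take $\psi=0$. So Lemma~\ref{lem:ridge} applies on $T=y(\cX)$, with $i$ drawn from $\pi_j$. Since $\xi_k^{(j+1)}(0)=0$, the supremum norm of the noise is at most its oscillation. Taking expectations and using \eqref{eq:K} and \eqref{eq:thetaD},
\[
\E\|\xi_k^{(j+1)}\|_\infty^2\lesssim\frac1s\Big(\sum_i\pi_{j,i}K_j(k,i)^2\E\big[D^2\|\theta_i\|_2^2\big]-\E o_{j+1,k}^2\Big)\le\frac{a_{j-1}-\E o_{j+1,k}^2}{s}.
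\]
Averaging over $k$ gives $\nu_{j+1}^2\lesssim(a_{j-1}-b_{j+1})/s$.

For $j<q$, Claim~\ref{cla:dom} and $s\ge2$ imply $a_{j+1}-b_{j+1}\le2(a_{j+1}-a_{j+2})$. The output layer has one neuron, so $a_{q+1}=b_{q+1}$. Therefore
\[
\sum_{j=1}^q(a_{j-1}-b_{j+1})\le\sum_{j=1}^q(a_{j-1}-a_{j+1})+2\sum_{j=1}^{q-1}(a_{j+1}-a_{j+2})\le4a_0=48.\qedhere
\]
\end{proof}

\subsection{Bounding the error}

Let $e_i^{(j)}=\wt z_i^{(j)}-z_i^{(j)}$, so that $\Err=\|e_1^{(q+1)}\|_\infty$. By \eqref{eq:rec},
\[
e_k^{(j+1)}=u_k^{(j+1)}+\xi_k^{(j+1)},
\]
where $u_k^{(j+1)}$ is $\cF_j$-measurable and satisfies $|u_k^{(j+1)}|\le\sum_i\pi_{j,i}|K_j(k,i)||e_i^{(j)}|$ pointwise on $\cX$. Let $\|\cdot\|$ be either the supremum norm or an $\ell_r$ norm over a finite subset of $\cX$. The triangle inequality, Cauchy--Schwarz and \eqref{eq:K} give
\begin{equation}\label{eq:prop}
\|u_k^{(j+1)}\|^2\le\sum_i\pi_{j,i}\|e_i^{(j)}\|^2.
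\end{equation}
Set $m=\lceil\log_{4/3}s\rceil\ge3$.

\paragraph{The first layers.}
Let $\cE_j^2=\sum_i\pi_{j,i}\E\|e_i^{(j)}\|_\infty^2$. Then $\cE_1\le\gamma$ by \eqref{eq:first}, and $\cE_{j+1}\le\cE_j+\nu_{j+1}$ by \eqref{eq:prop} and Minkowski's inequality. Cauchy--Schwarz and Lemma~\ref{lem:total} yield
\begin{equation}\label{eq:early}
\cE_{j+1}^2\lesssim\gamma^2+j/s\qquad\text{for all }j\in[q].
\end{equation}
If $q\le m$, the case $j=q$ is the claimed moment bound. Assume from now on that $q>m$.

\paragraph{A small set of inputs.}
Start from the partition $\{\cX\}$. For $j=1,\dots,m$, split each current cell $P$ by applying Lemma~\ref{lem:bisect} to $V_j$ and $f^{(j-1)}(P)$. By \eqref{eq:frob}, this gives a deterministic partition of $\cX$ into at most $2^m$ cells, each with
\[
\diam f^{(m)}(P)\le2(3/4)^{m/2}\le2/\sqrt s.
\]
Choose one point in each cell. Let $\mathcal N$ be the set of chosen points, and let $x^*$ be the point chosen in the cell of $x$. Every pre-activation after layer $m$ is a $1$-Lipschitz function of $f^{(m)}$. Hence
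\begin{equation}\label{eq:cell}
|z_i^{(j)}(x)-z_i^{(j)}(x^*)|\le2/\sqrt s\qquad\text{for all }j>m\text{ and all }i,x.
\end{equation}

\paragraph{The error on $\mathcal N$.}
Let $|\cdot|_m$ be the $\ell_m$ norm over $\mathcal N$, so that $|g|_m\le2\|g\|_\infty$. Fact~\ref{fac:smooth} with $p=2$ and $r=m$, together with \eqref{eq:prop}, gives
\[
\sum_k\pi_{j+1,k}\E|e_k^{(j+1)}|_m^2\le\sum_i\pi_{j,i}\E|e_i^{(j)}|_m^2+4(m+2)\nu_{j+1}^2.
\]
Summing over $j\in[q]$ and using Lemma~\ref{lem:total},
\begin{equation}\label{eq:onnet}
\E\max_{x\in\mathcal N}|e_1^{(q+1)}(x)|^2\lesssim\gamma^2+m/s.
\end{equation}

\paragraph{The remaining inputs.}
The family $\rho_{j,i}=\sup_x|\wt z_i^{(j)}(x)-\wt z_i^{(j)}(x^*)|$ is dominated, and $\rho_{j,i}\le o_{j,i}$. By \eqref{eq:cell},
\[
\rho_{m+1,i}\le2\|e_i^{(m+1)}\|_\infty+2/\sqrt s.
\]
So \eqref{eq:early} gives $b_{m+1}(\rho)\lesssim\gamma^2+m/s$. Since $m+2\le q+1$, Claim~\ref{cla:dom} gives
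\begin{equation}\label{eq:offnet}
\E\rho_{q+1,1}^2\le a_{m+2}(\rho)\le b_{m+1}(\rho)+12/s\lesssim\gamma^2+m/s.
\end{equation}
Finally, by \eqref{eq:cell},
\[
\Err\le\rho_{q+1,1}+\max_{x\in\mathcal N}|e_1^{(q+1)}(x)|+2/\sqrt s.
\]
The moment bound follows from \eqref{eq:onnet}, \eqref{eq:offnet} and $m\lesssim\log s$. The last assertion of the theorem follows by Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Fix $p\ge2$, and let $\tau=\tau_p$ be the largest of the constants of Lemma~\ref{lem:kn} for $S_2,\dots,S_{q+1}$. Let $S$ be any of these matrices and $E=S^\top S-I$. For a fixed vector $y$ and $\|V\|_F\le1$, Minkowski's inequality in $L_{p/2}$, applied over the rows of $V$, gives
\begin{equation}\label{eq:VE}
\big\|\|VEy\|_2\big\|_{L_p}\le\tau\|y\|_2.
\end{equation}

\subsection{One hidden layer}

\begin{lemma}\label{lem:peel}
Let $\|V\|_F\le1$ and $\|w\|_2\le1$, and let $\Phi$ act coordinatewise by $1$-Lipschitz functions. There is a random vector $\omega$ with $\|\|\omega\|_2\|_{L_p}\le\tau$ such that, for every bounded set $T$,
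\[
\E\big[\big(\osc_{y\in T}\langle w,E\,\Phi(Vy)\rangle\big)^p\big]\le16^p\,\E\big[\big(\osc_{y\in T}\langle\omega,y\rangle\big)^p\big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a uniformly random set of column indices of $S$. For a vector $u$, let $u_{\mathcal A}$ be $u$ with the coordinates outside $\mathcal A$ set to zero. Put $\zeta=(Ew_{\mathcal A})_{\mathcal A^c}$ and $\omega=V^\top\zeta$.

If $V_{*k}$ is the $k$-th column of $V$, then $\omega_k=\langle(V_{*k})_{\mathcal A^c},Ew_{\mathcal A}\rangle$. So $\|\omega_k\|_{L_p}\le\tau\|V_{*k}\|_2$, and Minkowski's inequality gives $\|\|\omega\|_2\|_{L_p}\le\tau$.

The matrix $E$ is symmetric with zero diagonal, so $Ew=4\E_{\mathcal A}\zeta$. Fix $y_0\in T$. By Jensen's inequality, the left side of the claimed inequality is at most
\[
8^p\,\E\sup_{y\in T}|\langle\zeta,\Phi(Vy)-\Phi(Vy_0)\rangle|^p.
\]
For $b\notin\mathcal A$, the coordinate $\zeta_b$ is the inner product of $Sw_{\mathcal A}$ with column $b$ of $S$. Given $\mathcal A$ and the columns indexed by $\mathcal A$, these coordinates are independent and symmetric. Condition also on their absolute values. Apply Fact~\ref{fac:std}(d) to the vectors $(|\zeta_b|(V(y-y_0))_b)_b$ and the $1$-Lipschitz functions
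\[
\varphi_b(z)=|\zeta_b|\Big(\Phi_b\big((Vy_0)_b+z/|\zeta_b|\big)-\Phi_b\big((Vy_0)_b\big)\Big),
\]
omitting the coordinates with $\zeta_b=0$. This gives the bound $16^p\E\sup_{y\in T}|\langle\omega,y-y_0\rangle|^p$, which suffices.
\end{proof}

\subsection{Recursive partition argument}

\begin{lemma}\label{lem:sparse}
Consider a network of the form \eqref{eq:frob} with $E_1=0$, on a Euclidean ball $\cX$ of radius $2$ centered at $0$. Suppose that $\tau\le10^{-4}$ and $(p+2)q\tau^2\le1$. Then for every integer $2\le m\le q+1$,
\[
\|\Err\|_{L_p}\lesssim\tau\sqrt{q(p+m)}+0.9^m\,\mathbf 1_{m\le q}.
\]
\end{lemma}

We prove two claims under these hypotheses and deduce the lemma in Section~\ref{sec:sparse-error}.

Let $\cP_0=\{\cX\}$. Obtain $\cP_{j+1}$ by splitting each $P\in\cP_j$ according to Lemma~\ref{lem:bisect}, applied to $V_{j+1}$ and $\wt f^{(j)}(P)$. Thus $\cP_{j+1}$ is $\cF_j$-measurable and has at most $2^{j+1}$ cells. Choose a point in each of its cells, also $\cF_j$-measurably. Write $x_{j+1}$ for the point chosen in the cell of $x$, and put $x_0=0$.

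For a random function $g$ from $\cX$ to a Euclidean space, define the seminorm
\[
[g]_j=\Big(\E\sum_{P\in\cP_j}\diam(g(P))^p\Big)^{1/p}.
\]
Each cell has at most two children, so $[g]_{j+1}\le\sqrt2\,[g]_j$. Let $\xi_j=V_jE_j\wt f^{(j-1)}$. Minkowski's inequality over the rows of $V_j$ gives, for every $l$,
\begin{equation}\label{eq:rows}
[\xi_j]_l\le\sup_{\|w\|_2\le1}\big[\langle w,E_j\wt f^{(j-1)}\rangle\big]_l.
\end{equation}
Here and below, suprema are over deterministic $w$.

For $j\in[q]$ and $l\le j$, condition on $\cF_j$ and apply Lemma~\ref{lem:peel} to the sets $T=(I+E_j)\wt f^{(j-1)}(P)$, $P\in\cP_l$. The vector $\omega$ does not depend on $T$ and is independent of $\cF_j$. Sum over $P$, take expectations, and then condition on $\omega$. This gives
\begin{equation}\label{eq:peel}
\sup_{\|w\|_2\le1}\big[\langle w,E_{j+1}\wt f^{(j)}\rangle\big]_l\le16\tau\Big(\big[\wt f^{(j-1)}\big]_l+\sup_{\|w\|_2\le1}\big[\langle w,E_j\wt f^{(j-1)}\rangle\big]_l\Big).
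\end{equation}

\begin{claim}\label{cla:chain}
For $0\le k\le l\le q+1$, we have $\big\|\sup_x\|\wt f^{(l)}(x)-\wt f^{(l)}(x_k)\|_2\big\|_{L_p}\lesssim0.9^k$.
\end{claim}

\begin{proof}
Let $D_j=[\wt f^{(j)}]_j$ and $N_j=\sup_{\|w\|_2\le1}[\langle w,E_{j+1}\wt f^{(j)}\rangle]_j$, with $N_{q+1}=0$. Then $D_0=4$ and $N_0=0$. Since $p\ge2$, Lemma~\ref{lem:bisect} implies $[V_{j+1}\wt f^{(j)}]_{j+1}\le\sqrt{3/4}\,D_j$. With \eqref{eq:rows} and \eqref{eq:peel} we get
\[
D_{j+1}\le\sqrt{3/4}\,D_j+\sqrt2\,N_j,\qquad N_{j+1}\le16\sqrt2\,\tau(D_j+N_j).
\]
As $\tau\le10^{-4}$, this gives $D_{j+1}+2N_{j+1}\le0.9(D_j+2N_j)$. Hence $D_j\le4\cdot0.9^j$.

Now condition on $\cF_j$ and fix two inputs $x,x'$. By \eqref{eq:VE} and Fact~\ref{fac:smooth} with $r=2$, each later layer multiplies the squared $L_p$ norm of the distance between their images by at most $1+(p+2)\tau^2$. At most $q$ layers are sketched, and $(p+2)q\tau^2\le1$. So for $l\ge j$,
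\[
\E\big[\|\wt f^{(l)}(x)-\wt f^{(l)}(x')\|_2^p\mid\cF_j\big]\le2^p\,\|\wt f^{(j)}(x)-\wt f^{(j)}(x')\|_2^p.
\]
The pairs $(x_{j+1},x_j)$ are $\cF_j$-measurable. Each lies in one cell of $\cP_j$, and each cell contains at most two such pairs. Bounding a maximum by a sum of $p$-th powers gives
\[
\big\|\sup_x\|\wt f^{(l)}(x_{j+1})-\wt f^{(l)}(x_j)\|_2\big\|_{L_p}\le2\sqrt2\,D_j.
\]
Telescoping along $x_k,x_{k+1},\dots,x_l,x$ bounds the quantity in the claim by $2\sqrt2\sum_{j=k}^{l-1}D_j+D_l\lesssim0.9^k$.
\end{proof}

\begin{claim}\label{cla:noise}
For every $j\in[q+1]$, we have $\big\|\sup_x\|\xi_j(x)\|_2\big\|_{L_p}\lesssim\tau$.
\end{claim}

\begin{proof}
Claim~\ref{cla:chain} with $k=0$ gives $[\wt f^{(j)}]_0\le C$ for all $j$. Put $N'_j=\sup_{\|w\|_2\le1}[\langle w,E_{j+1}\wt f^{(j)}\rangle]_0$. Then $N'_0=0$, and \eqref{eq:peel} with $l=0$ gives $N'_j\le16\tau(C+N'_{j-1})$. By induction $N'_j\le32C\tau$. Now use \eqref{eq:rows} and $\xi_j(0)=0$.
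\end{proof}

\subsection{Bounding the error}\label{sec:sparse-error}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $e_j=\wt f^{(j)}-f^{(j)}$. By \eqref{eq:frob}, $\|e_j(x)\|_2\le\|V_je_{j-1}(x)+\xi_j(x)\|_2$ for all $x$. The triangle inequality and Claim~\ref{cla:noise} give
\begin{equation}\label{eq:early2}
\big\|\sup_x\|e_m(x)\|_2\big\|_{L_p}\lesssim m\tau\lesssim\tau\sqrt{qm}.
\end{equation}
This settles the case $m=q+1$.

Otherwise, list the chosen points of $\cP_m$, with repetitions, as a tuple of length $2^m$, and evaluate $|\cdot|_m$ on this tuple. For $j>m$, the tuple is $\cF_{j-1}$-measurable and $\E[\xi_j\mid\cF_{j-1}]=0$. Fact~\ref{fac:smooth} and Claim~\ref{cla:noise} give
\[
\big\||e_j|_m\big\|_{L_p}^2\le\big\||e_{j-1}|_m\big\|_{L_p}^2+C(p+m)\tau^2.
\]
With \eqref{eq:early2}, it follows that $\|\sup_x|e_{q+1}(x_m)|\|_{L_p}\lesssim\tau\sqrt{q(p+m)}$.

The true output is a $1$-Lipschitz function of $f^{(m)}=\wt f^{(m)}-e_m$. So for every $x$,
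\begin{align*}
|e_{q+1}(x)|\le{}&|e_{q+1}(x_m)|+|\wt f^{(q+1)}(x)-\wt f^{(q+1)}(x_m)|\\
&+\|\wt f^{(m)}(x)-\wt f^{(m)}(x_m)\|_2+2\sup_{x'}\|e_m(x')\|_2.
\end{align*}
The two middle terms are bounded by Claim~\ref{cla:chain}, and the last by \eqref{eq:early2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Consider the event $\|V_1E_1U\|_F\le\eta/2$. In part (I) it has probability at least $0.95$, because $\E\|V_1E_1U\|_F^2\le2d/s_1$. In part (II), apply the hypothesis on $S_1$ to the span of $U$ and one row of $V_1$. A union bound over the $n_2$ rows shows that the event has probability at least $1-\delta/2$.

Fix $S_1$ in this event. Inserting $S_1$ alone changes the output by at most $\eta/2$ on $\cX$, since the later layers are $1$-Lipschitz. In the variable $2U^\top x$, the resulting network has the form \eqref{eq:frob} on a ball of radius $2$. Its first matrix is $\frac12V_1(I+E_1)U$, which has Frobenius norm at most $1$. It remains to apply Lemma~\ref{lem:sparse} to this network.

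Take $p=2$ in part (I) and $p=2+\log(1/\delta)$ in part (II). Let $m=\min\{q+1,\lceil C'\log(1/\eta)\rceil\}$ for a large constant $C'$, so that $m\lesssim\Lambda$. By Lemma~\ref{lem:kn}, the hypotheses give $\tau\le c\eta/\sqrt{q(p+m)}$, where $c$ is as small as we wish if $C$ is large. Lemma~\ref{lem:sparse} then bounds the $L_p$ norm of the error due to $S_2,\dots,S_{q+1}$ by $\eta/10$. By Markov's inequality, that error exceeds $\eta/2$ with probability at most $5^{-p}$. This is at most $0.05$ in part (I) and at most $\delta/2$ in part (II).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Folding makes the errors add up}

Let $t_i=\frac12+2^{-i-1}$ and $T_i(z)=t_i-|z-t_i|$. Each $T_i$ is $1$-Lipschitz and is the identity on $(-\infty,t_i]$. For $\lambda=(\lambda_0,\dots,\lambda_m)\in\R^{m+1}$, define
\[
H_\lambda(\alpha)=\lambda_mT_m\big(\lambda_{m-1}T_{m-1}(\cdots\lambda_1T_1(\lambda_0\alpha))\big).
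\]
We write $H$ for this function when every $\lambda_i$ equals $1$.

\begin{lemma}\label{lem:fold}
Let $m\ge1$ and $0<\beta<2^{-m}/(20m)$. If $|H_\lambda-H|\le\beta$ on $[0,1]$, then $\sum_{i=1}^m|\lambda_i-1|\le27\beta$.
\end{lemma}

\begin{proof}
Let $\ell=2^{-m-1}$, so that $6m\beta<\ell$.

\emph{Step 1: locating the breakpoints.}
On $[\frac12,1]$, the function $H$ is a sawtooth with slopes $\pm1$ and turning points $k_a=\frac12+a\ell$ for $1\le a<2^m$. The values $H(k_a\pm3\beta)$ differ from $H(k_a)$ by $3\beta$, in the same direction. So $H_\lambda$ is not affine on $[k_a-3\beta,k_a+3\beta]$. These intervals are disjoint, so $H_\lambda$ has at least $2^m-1$ breakpoints. In particular, no $\lambda_i$ is zero.

Put $P_i=\lambda_0\cdots\lambda_{i-1}$ and $t_i'=t_i/P_i$. Define $y_1(\alpha)=\alpha$ and
\begin{equation}\label{eq:y}
y_{i+1}=T_i(P_iy_i)/P_i=t_i'-\mathrm{sgn}(P_i)\,|y_i-t_i'|.
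\end{equation}
Then $H_\lambda=P_{m+1}y_{m+1}$. Let $Z_0=\emptyset$ and $Z_i=Z_{i-1}\cup\{\alpha\in\R:y_i(\alpha)=t_i'\}$. On each component of $\R\setminus Z_{i-1}$, the function $y_i$ is affine with slope $\pm1$. So each component receives at most one new point, and $|Z_i|\le2|Z_{i-1}|+1$.

All breakpoints of $H_\lambda$ lie in $Z_m$, so equality must hold at every step. Hence $Z_m=\{k_1'<\dots<k'_{2^m-1}\}$ with $|k_a'-k_a|\le3\beta$. Moreover, the points added at step $i$ are those $k_a'$ for which $a$ is an odd multiple of $2^{m-i}$.

All points of $Z_m$ exceed $1/2$, and $y_i(\alpha)=\alpha$ near $0$. Therefore $y_i(\alpha)=\alpha$ on the leftmost component of $\R\setminus Z_{i-1}$, and the point added there is $t_i'$. Thus $t_i'=k'_{2^{m-i}}$. Since $t_i=k_{2^{m-i}}$, we get
\begin{equation}\label{eq:t}
|t_i'-t_i|\le3\beta\qquad\text{for all }i\in[m].
\end{equation}

\emph{Step 2: all sign patterns occur.}
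For $i<m$, let $g_i=t_i-t_{i+1}$ and $g_i'=t_i'-t_{i+1}'$. By \eqref{eq:y},
\[
y_i-t_i'=\pm\big((y_{i+1}-t'_{i+1})-g_i'\big).
\]
So every solution of $y_m(\alpha)=t_m'$ has the form $k'(\sigma)=t_1'+\sum_{i<m}\sigma_ig_i'$ with $\sigma\in\{\pm1\}^{m-1}$. There are at least $2^{m-1}$ solutions, so $k'(\sigma)\in Z_m$ for every $\sigma$. The same argument applied to $H$ shows that $k(\sigma)=t_1+\sum_{i<m}\sigma_ig_i$ is one of the points $k_a$.

Write $k'(\sigma)=k_a'$. By \eqref{eq:t}, $|k'(\sigma)-k(\sigma)|\le(6m-3)\beta$. Hence $|k_a-k(\sigma)|\le6m\beta<\ell$, which forces $k(\sigma)=k_a$. So $|k'(\sigma)-k(\sigma)|\le3\beta$ for every $\sigma$. Maximizing over $\sigma$ gives
\begin{equation}\label{eq:g}
\sum_{i<m}|g_i'-g_i|\le3\beta.
\end{equation}

\emph{Step 3: recovering the multipliers.}
Let $\varepsilon_i=1/P_i-1=(t_i'-t_i)/t_i$ for $i\in[m]$. By \eqref{eq:t}, $|\varepsilon_i|\le6\beta<1/2$, so $0<P_i\le2$. We have
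\[
g_i'-g_i=g_i\varepsilon_i+t_{i+1}(\varepsilon_i-\varepsilon_{i+1}),\qquad\sum_{i<m}g_i\le\tfrac14,\qquad t_{i+1}\ge\tfrac12.
\]
So \eqref{eq:g} gives $\sum_{i<m}|\varepsilon_i-\varepsilon_{i+1}|\le9\beta$. Since $\lambda_i-1=P_{i+1}(\varepsilon_i-\varepsilon_{i+1})$, it follows that $\sum_{i=1}^{m-1}|\lambda_i-1|\le18\beta$.

Finally, $H_\lambda(\frac12)=P_{m+1}/2$ and $H(\frac12)=\frac12$, so $|P_{m+1}-1|\le2\beta$. As $\lambda_m=P_{m+1}(1+\varepsilon_m)$, we get $|\lambda_m-1|\le9\beta$.
\end{proof}

\subsection{The error of a low-rank matrix}

\begin{claim}\label{cla:rank}
Let $M$ be a fixed matrix of rank at most $s$, where $1\le s\le n/32$, and let $u$ be uniform in $\{\pm n^{-1/2}\}^n$. Put $a=\langle u,Mu\rangle$ and $b=\|Mu-au\|_2$. Then $b^2\ge na^2/(32s)$ with probability at least $15/16$.
\end{claim}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the range of $M$. Since $\E\|\Pi u\|_2^2\le s/n$, we have $\|\Pi u\|_2^2\le16s/n\le1/2$ with probability at least $15/16$. On this event,
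\[
a^2=\langle\Pi u,Mu\rangle^2\le\frac{16s}{n}(a^2+b^2)\le\frac{a^2}{2}+\frac{16s}{n}b^2.\qedhere
\]
\end{proof}

\begin{claim}\label{cla:smallball}
In the same setting, let $m\ge1$ and $\varrho=\sqrt{1-1/(2m)}$. Let $w=\varrho u+g/\sqrt{2m}$, where $g$ is a uniformly random unit vector orthogonal to $u$. Then $\lambda=\langle w,Mu\rangle/\varrho$ satisfies
\[
\Pr\Big[|\lambda-1|\le\frac1{512\sqrt{ms}}\Big]\le\frac18.
\]
\end{claim}

\begin{proof}
Put $z=1/(512\sqrt{ms})$, and fix $u$ in the event of Claim~\ref{cla:rank}. Then $\lambda$ has the law of $a+bG/(\varrho\sqrt{2m})$, where $G$ is one coordinate of a uniform unit vector in $\R^{n-1}$. The density of $G$ is symmetric, unimodal and at most $\sqrt n$.

If $|a|\ge1/2$, then $b^2\ge n/(128s)$. The density of $\lambda$ is then at most $16\sqrt{ms}$, and the conditional probability is at most $32z\sqrt{ms}=1/16$.

If $|a|<1/2$, the event requires $\lambda-a$ to lie in an interval of length $2z$ inside $[1/4,\infty)$. This is impossible if $b=0$. Otherwise $\lambda-a$ has a symmetric unimodal density, which is at most $2$ on $[1/4,\infty)$. So the conditional probability is at most $4z\le1/16$.

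Adding the failure probability of Claim~\ref{cla:rank} completes the proof.
\end{proof}

\subsection{The hard networks}

Let $u_1,\dots,u_{q+1}$ be independent and uniform in $\{\pm n^{-1/2}\}^n$. Suppose we are given unit vectors $w_1,\dots,w_{q+1}$ and $1$-Lipschitz functions $\psi_1,\dots,\psi_q$ that vanish at $0$. Let every column of $W_j$ be $w_j$, let $v=w_{q+1}$, and let $\phi_{j,i}=(u_{j+1})_i\,\psi_j$. This network is normalized. All neurons in layer $j$ of the sketched network have the same pre-activation $z_j$, where
\[
z_1=\langle w_1,M_1x\rangle,\qquad z_{j+1}=\langle w_{j+1},M_{j+1}u_{j+1}\rangle\,\psi_j(z_j),
\]
and the output is $z_{q+1}$. We draw the network and $U$ independently of the sketch. By hypothesis, $\Err\le\eta$ with probability at least $1/2$ over all the randomness.

\begin{proof}[Proof of part (I)]
We may assume $s\le n/32$. Let $m=\min\{q,\lfloor\frac14\log_2(1/\eta)\rfloor\}$. Then $m\ge1$ and $\Lambda\lesssim m$. Let $\varrho$ be as in Claim~\ref{cla:smallball}, and note that $\varrho^m\ge1/2$.

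Choose $U$ so that its span contains $u_1$. Take $w_j=u_j$ for $j\le q+1-m$, and let $\psi_j$ be the identity for $j\le q-m$. For $i\in[m]$ and $j=q-m+i$, set
\[
\psi_j(z)=\varrho^{i-1}T_i(z/\varrho^{i-1}),
\]
draw $w_{j+1}$ from $u_{j+1}$ as in Claim~\ref{cla:smallball}, and put $\lambda_i=\langle w_{j+1},M_{j+1}u_{j+1}\rangle/\varrho$. Finally, let $\lambda_0=\prod_{j\le q+1-m}\langle u_j,M_ju_j\rangle$.

On the input $\alpha u_1$, the sketched output is $\varrho^mH_\lambda(\alpha)$ and the true output is $\varrho^mH(\alpha)$. Since $m\le2^m\le\eta^{-1/4}$ and $\eta\le10^{-4}$, Lemma~\ref{lem:fold} applies with $\beta=2\eta$. So with probability at least $1/2$,
\[
\sum_{i=1}^m|\lambda_i-1|\le54\eta.
\]
On the other hand, $\lambda_1,\dots,\lambda_m$ involve only matrices $M_j$ with $j\ge2$. By Claim~\ref{cla:smallball}, applied conditionally on the sketch, the expected number of $i\in[m]$ with $|\lambda_i-1|\le1/(512\sqrt{ms})$ is at most $m/8$. With probability at least $3/4$ this number is at most $m/2$, and then
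\[
\sum_{i=1}^m|\lambda_i-1|\ge\frac1{1024}\sqrt{\frac ms}.
\]
The two events intersect, so $s\ge cm\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of part (II)]
We may assume $s_1\le n/32$. Take $w_j=u_j$ for all $j$, and let every $\psi_j$ be the identity. Let the span of $U$ be the sum of $\R u_1$ and a uniformly random $(d-1)$-dimensional subspace of $u_1^\perp$. Let $\Pi$ be the orthogonal projection onto the latter subspace.

The true output is $\langle u_1,x\rangle$ and the sketched output is $\langle Mu_1,x\rangle$, where
\[
M=\Big(\prod_{j\ge2}\langle u_j,M_ju_j\rangle\Big)M_1^\top.
\]
This matrix has rank at most $s_1$ and is independent of $(u_1,\Pi)$. With $a$ and $b$ defined for $(M,u_1)$ as in Claim~\ref{cla:rank},
\[
\Err^2=(a-1)^2+\|\Pi(Mu_1-au_1)\|_2^2.
\]
Given $M$ and $u_1$, the last term has the law of $b^2\sum_{i<d}g_i^2/\sum_{i<n}g_i^2$ for independent standard Gaussians $g_i$. Since $d\ge2$, it is at least $cb^2d/n$ with probability at least $15/16$.

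This event, the event of Claim~\ref{cla:rank} and the event $\Err\le\eta$ hold together with probability at least $3/8$. When they do, $|a|\ge1/2$ and $\eta^2\ge cb^2d/n\ge cd/(128s_1)$.
\end{proof}

\end{document}
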